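\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newtheorem{notation}[definition]{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\Ud}{\mathrm{U}(d)}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Learning a Product of Unitary Gates in Few Parallel Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One unknown unitary gate can be learned in diamond distance as cheaply with a single parallel layer of queries as with a sequential circuit. We ask whether this remains true under composition. Given $m$ unknown $d$-dimensional gates as separate black boxes, the task is to learn their product to diamond distance $\e$, for $\e$ below a small constant. With unrestricted depth this takes $\Theta(d^2/\e)$ queries per gate. We prove that one parallel layer takes $\Theta(\sqrt m\,d^2/\e)$ queries per gate. We then allow $k$ layers, with queries assigned to gates in advance and arbitrary quantum processing between layers. For fixed $d$, we show that the cost per gate is $1/\e+(\sqrt m/\e)^{1/k}$ up to logarithmic factors. The upper bound comes from a new protocol that uses quantum states left by earlier layers to query a long run of consecutive gates in a single layer. For fixed $d$ and $\e$, it follows that $\Theta(\log m/\log\log m)$ layers are necessary and sufficient to learn the product with polylogarithmically many queries per gate.
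\end{abstract}

\section{Introduction}

A quantum circuit is assembled from gates, and often it is the action of the whole circuit that one wants to know. Suppose that $U_1,\ldots,U_m\in\Ud$ are unknown and can be queried separately. We use the name \emph{product tomography} for the task of producing a classical description of $P=U_m\cdots U_1$. The same task arises when each of $m$ sensors along a path rotates a spin, and the quantity of interest is the net rotation.

For $m=1$ this is unitary process tomography, which is now well understood. Haah, Kothari, O'Donnell and Tang showed that $\Theta(d^2/\e)$ queries are necessary and sufficient for error $\e$ in diamond distance, using a sequential protocol~\cite{HKOT}. Building on the covariant protocols of~\cite{Bisio,YRC}, Scully and Zhou showed that $O(d^2\log(d)/\e)$ queries suffice in one parallel layer~\cite{SZ}. He, Li and Yang independently obtained $O(d^2/\e)$~\cite{HLY}, and the optimal dependence on the failure probability is also known~\cite{SH}. Scully and Zhou close by asking which other learning tasks can be parallelized for free, and what happens for circuits between the parallel and sequential extremes. Product tomography is a natural test of both questions.

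A parallel single-gate protocol can be applied to a product in two ways. One can treat $P$ as a single gate, which takes $m$ layers and $O(d^2/\e)$ queries per gate. Or one can learn every gate in one layer and multiply the estimates. The errors of a covariant protocol add up like the steps of a random walk, so this costs an extra factor $\sqrt m$.

Earlier work suggests that this factor might be avoidable. For commuting phase gates, entangling the probes of different gates removes it in one layer~\cite{PKD,Eldredge}. For a nonlinear function of many parameters, two rounds are asymptotically optimal when the resources grow and the number of sensors is fixed~\cite{Qian}. For estimating a group element under an invariant loss, one layer is always optimal~\cite{CDP}. None of these results settles our problem. The gates do not commute, $m$ may be far larger than the number of queries per gate, and the loss is not invariant under multiplication in $\Ud^m$. The separations between parallel and sequential circuits in~\cite{BMQ,Yuan} concern discrimination and local estimation. We know of no earlier bounds for product tomography beyond those implied by the single-gate results.

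In this work, we determine the cost of one layer up to a constant factor. For fixed $d$, we also determine the cost of every number of layers up to logarithmic factors.

\begin{definition}[Product tomography problem]\label{def:problem}
A \emph{$k$-layer protocol} starts from a known state. For $t=1,\ldots,k$, it applies $\bigotimes_{j=1}^m U_j^{\otimes n_{j,t}}$ to some of its qudits, and then an arbitrary known operation to all of its registers, including ancillas. The numbers $n_{j,t}$ are fixed in advance. It solves the \emph{product tomography problem} with error $\e$ if, for all $U_1,\ldots,U_m\in\Ud$, it outputs a unitary $\widehat P$ with
\[ \Pr\big(d_\diamond(\widehat P,\,U_m\cdots U_1)\le\e\big)\ge 2/3 . \]
We write $Q_k(m,d,\e)$ for the least total number of queries $\sum_{j,t}n_{j,t}$ of such a protocol.
\end{definition}

Throughout, $m,k\ge1$, $d\ge2$ and $0<\e\le\e_0$, where $\e_0$ is a small universal constant. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

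\begin{theorem}[One layer]\label{thm:one}
$Q_1(m,d,\e)=\Theta(m^{3/2}d^2/\e)$.
\end{theorem}

\begin{theorem}[Any number of layers]\label{thm:many}
Let $N=(\sqrt m/\e)^{1/k}$. Then
\[ c\,m\Big(\frac{d^2}{\e}+N\Big)\;\le\; Q_k(m,d,\e)\;\le\; C\,m\Big(\frac{d^2}{\e}+d^3N\Big)\log^6\frac{dm}{\e}. \]
\end{theorem}

Theorem~\ref{thm:one} says that in one layer, entanglement between different gates gains at most a constant factor over learning them separately. Theorem~\ref{thm:many} has two immediate consequences. First, for fixed $d$ and $\e$, the overhead of $k$ layers is $m^{1/(2k)}$ up to logarithms. Every fixed number of layers is therefore polynomially worse than the next, and polylogarithmic overhead takes $\Theta(\log m/\log\log m)$ layers. Second, if $\e\le 1/(d^2\sqrt m)$, two layers already attain the unrestricted cost $md^2/\e$ up to logarithms. For $k\ge2$, the theorem leaves open the power of $d$ that multiplies $N$.

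\section{Preliminaries}

\subsection{Distances and single-gate tomography}

\begin{notation}[Unitaries]
$\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. $d_\diamond(U,V)$ is the diamond distance between the channels of $U$ and $V$. The entanglement infidelity of $W$ is $f(W)=1-|\tr W|^2/d^2$. We write $P_j=U_j\cdots U_1$ and $P_0=I$. For any unitaries $W_j$,
\begin{equation}\label{eq:telescope}
P_m^\dagger\,(U_mW_m)\cdots(U_1W_1)=(P_{m-1}^\dagger W_mP_{m-1})\cdots(P_0^\dagger W_1P_0).
\end{equation}
\end{notation}

\begin{fact}[Distances~\cite{HKOT}]
$d_\diamond(U,V)$ lies between $\min_\theta\|U-e^{i\theta}V\|$ and twice that number. The quantity $\sqrt{f(U^\dagger V)}$ is the trace distance between the Choi states. It is thus a bi-invariant pseudometric, and is at most $d_\diamond(U,V)/2$.
\end{fact}

\begin{fact}[Single-gate tomography]\label{fact:single}
We use the following results.
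\begin{enumerate}
\item For $0<\delta<2$, one layer of $O(d^2/\delta)$ queries learns a gate to diamond distance $\delta$ with probability $2/3$~\cite[Theorem 1.1]{HLY}.
\item For $\e\le\e_0$, every protocol for this task with error $\e$ needs $\Omega(d^2/\e)$ queries~\cite[Theorem 1.2]{HKOT}.
\item From $O(\log(1/\eta))$ independent estimates, each within $\delta$ with probability $2/3$, one can select one that is within $3\delta$ with probability $1-\eta$~\cite[Proposition 2.4]{HKOT}.
\end{enumerate}
\end{fact}

\subsection{Coherent states}

Our protocol is easiest to describe with bosonic ancillas.

\begin{notation}[Real form and programs]
Let $D=2d$. The \emph{real form} of $U=A+iB$ is the orthogonal matrix $x=\big(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\big)$. Passing to real forms preserves products and operator-norm distances. We write $x_j$ for the real form of $U_j$, and $\ip Jx=\tr J^\T x$. The density of a real $D\times D$ matrix with independent $\mathcal N(0,\sigma^2)$ entries is $\gamma_\sigma$, and $G$ denotes a sample from $\gamma_1$.

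For a complex matrix $z$, the coherent state $\ket z=\exp(-\|z\|_F^2/2+\sum z_{ab}c^\dagger_{ab})\ket0$ has one mode per entry. We call $\ket{\beta x}$ a \emph{program} for $x$ of \emph{strength} $\beta$.
\end{notation}

\begin{fact}[Operations on coherent states]\label{fact:coherent}
The following are standard.
\begin{enumerate}
\item Beam splitters implement $\ket z\mapsto\ket{zV}$ for any known unitary $V$. In particular, programs can be split and merged, with squared strengths adding.
\item Displacement by $u$ maps $\ket z$ to $e^{i\operatorname{Im}\tr z^\dagger u}\ket{z+u}$.
\item For real $x$, and up to rescaling, $\ket{\beta x}$ has position wavefunction $\sqrt{\gamma_{1/(2\beta)}(M-x)}$ and momentum wavefunction $\sqrt{\gamma_\beta(J)}\,e^{i\ip Jx}$. Also $\braket{\beta y|\beta x}=e^{-\beta^2\|x-y\|_F^2/2}$ for real $y$.
\item With $\mathrm d\zeta$ suitably normalized, $\int\ket\zeta\!\bra\zeta\,\mathrm d\zeta=I$. On $\ket z$, this \emph{heterodyne} measurement returns $z+\xi$, where $\xi$ has independent standard complex Gaussian entries.
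\end{enumerate}
\end{fact}

\section{Results}

\subsection{The $k$-layer protocol}

We use two idealized kinds of query.

\begin{definition}[Optical and phase queries]
An \emph{optical query} to $U$ is the unitary $\Gamma(U):\ket z\mapsto\ket{xz}$ on a $D\times2D$ array of modes. A \emph{phase query} to $x$ is the map $\ket J\mapsto e^{i\ip Jx}\ket J$ on a register holding a real $D\times D$ matrix. An implementation of a phase query has \emph{range} $T$ if it is correct for $\|J\|\le T$. It may consume programs, and may leave behind a pure state that depends on the gates but not on $J$.
\end{definition}

By Fact~\ref{fact:coherent}(3), one phase query on a Gaussian wavefunction creates a strong program. Phase queries are used for tomography in~\cite{vACGN}. The protocol rests on three further observations.

First, a phase query to a product $yx$ can be made with \emph{simultaneous} phase queries to $x$ and $y$, given weak programs for both (Lemma~\ref{lem:double}). The program for each factor tells us how to rotate the argument sent to the other. Its noise would normally spoil the result, but for a bilinear function the noise can be removed exactly. The range grows so little that this step can be nested $\log_2m$ times within one layer. The idea of an input-dependent auxiliary state that assists a computation also underlies the transducers of~\cite{BJY}.

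Second, strong programs for $b$ consecutive factors yield a weak program for their product with no queries at all, at a cost of $\sqrt b$ in strength (Lemma~\ref{lem:distil}). Each layer therefore multiplies the length of the accessible products by about the square of the strength.

Third, a phase query to one gate needs only one optical query, which can be simulated by a parallel layer of ordinary queries (Lemmas~\ref{lem:gate} and~\ref{lem:simulate}).

\begin{definition}[{Protocol $\mathcal B(k,m,d,\e)$}]\label{def:protocol}
Let $m=2^L$ with $L\ge1$, and let $k\le\lceil\log_2(\sqrt m/\e)\rceil$. A \emph{block} of level $\ell$ is a set $\mathsf B=\{(a-1)2^\ell+1,\ldots,a2^\ell\}$ of gate indices, and $x_{\mathsf B}$ is the ordered product of its $x_j$. With $N=(\sqrt m/\e)^{1/k}$ and large constants $C_1,C_2$, set
\begin{gather*}
\Lambda=\lceil C_1\log(dm/\e)\rceil,\qquad r=\lceil2\log_2N\rceil,\qquad \ell_t=\min\{(t-1)r,\,L\},\\
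\beta=2\Lambda^{3/2}\sqrt D,\qquad \alpha=C_2\big(\Lambda\sqrt D/\e+\Lambda^{7/2}D^{3/2}N\big).
\end{gather*}
Layer $t$ produces $\ket{\alpha x_{\mathsf B}}$ for every block of level $\ell_t$, as follows.
\begin{enumerate}
\item In layer $1$, make an optical query to each gate on $\ket{[\alpha I,0]}$. If $k\ge2$, split off $k$ programs of strength $\sqrt D$ for each gate and store them.
\item Between layers $t$ and $t+1$, use Lemma~\ref{lem:distil} to make $k$ programs of strength $\beta$ for every block whose level lies in $[\ell_t,\ell_{t+1})$, and store them.
\item In layer $t+1$, make a phase query to each block of level $\ell_{t+1}$ on the wavefunction $\sqrt{\gamma_\alpha(J)}$. Implement it by applying Lemma~\ref{lem:double} recursively down to single gates, and then Lemma~\ref{lem:gate}.
\item After layer $k$, measure the programs of level $\ell_k$ by heterodyning. Divide the outcomes by $\alpha$, multiply them in order, and output a unitary whose real form is closest to the result in operator norm.
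\end{enumerate}
All optical queries are simulated using Lemma~\ref{lem:simulate}.
\end{definition}

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:many}}

The technical work is contained in one lemma and three propositions, whose proofs are in the appendices.

\begin{lemma}[Products of randomly oriented errors]\label{lem:walk}
Fix $W_1,\ldots,W_m\in\Ud$, let $g_1,\ldots,g_m$ be independent and Haar random, and let $S=(g_mW_mg_m^\dagger)\cdots(g_1W_1g_1^\dagger)$.
\begin{enumerate}
\item With probability at least $0.9$, $d_\diamond(S,I)^2\le C\sum_jd_\diamond(W_j,I)^2$.
\item With probability at least $c_0$, $f(S)\ge c_0\min\{1,\sum_jf(W_j)\}$, where $c_0>0$ is universal.
\end{enumerate}
\end{lemma}

\begin{proposition}[One-layer lower bound]\label{prop:one}
$Q_1(m,d,\e)\ge c\,m^{3/2}d^2/\e$.
\end{proposition}

In one layer, a known rotation applied after each gate can be postponed until the final measurement. The pretty good measurement is nearly optimal for all such rotations at once, and it returns a guess for every gate. Under random rotations the errors of these guesses cannot cancel. This is the mechanism of privacy amplification~\cite{RK}, with the product acting as the hash function.

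\begin{proposition}[$k$-layer lower bound]\label{prop:many}
$Q_k(m,d,\e)\ge m(\sqrt m/\e)^{1/k}/420$.
\end{proposition}

The proof bounds the distance along a chain of random gates over which a protocol can track an orientation. It spreads a small twist over the chain, as in the Mermin--Wagner argument~\cite{MW}. Each layer of $n$ queries per gate extends this distance by a factor of at most $O(n^2)$.

\begin{proposition}[Performance of the protocol]\label{prop:upper}
$\mathcal B(k,m,d,\e)$ solves the product tomography problem with error $\e$, using $k$ layers and $O(\Lambda^6(d^2/\e+d^3N))$ queries per gate.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The lower bound is Proposition~\ref{prop:one}. For the upper bound, we first make the single-gate protocol accurate in mean square, by a standard multiscale selection. For each $l\ge0$ with $2^l\delta<2$, use Fact~\ref{fact:single} to obtain an estimate $V_l$ that is within $2^l\delta$ except with probability $8^{-l-1}$. This costs $O(\sum_l(l+1)2^{-l}d^2/\delta)=O(d^2/\delta)$ parallel queries. Output $V_l$ for the least $l$ such that $d_\diamond(V_l,V_{l'})\le2^{l'+1}\delta$ for all $l'>l$. If all estimates of index at least $l$ are accurate, the output is within $3\cdot2^l\delta$. Its mean squared error is therefore $O(\delta^2)$.

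Run this procedure on $AU_jB$ with fresh Haar random $A,B$, and convert its output $V$ to $\widehat U_j=A^\dagger VB^\dagger$. Since $AU_jB$ is independent of $B$, the errors $W_j=U_j^\dagger\widehat U_j$ have conjugation-invariant laws. They are independent, and $\sum_jd_\diamond(W_j,I)^2\le Cm\delta^2$ with probability $0.9$. By \eqref{eq:telescope} and Lemma~\ref{lem:walk}(1), $\widehat U_m\cdots\widehat U_1$ is within $C\sqrt m\,\delta$ of $P$ with probability $0.8$. Take $\delta=c\e/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Setting all gates but one to the identity and applying Fact~\ref{fact:single}(2) shows that every gate needs $\Omega(d^2/\e)$ queries. Together with Proposition~\ref{prop:many}, this gives the lower bound.

For the upper bound, pad the list with identity gates so that $m=2^L$ with $L\ge1$. If $k>\lceil\log_2(\sqrt m/\e)\rceil$, use only that many layers. Each change increases $N$ by a factor of at most $2$. Now apply Proposition~\ref{prop:upper}.
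\end{proof}

\section{Discussion}

Parallel queries are optimal for one gate, but not for a product of non-commuting gates. The obstruction is a missing reference frame. To add up small rotations coherently, a protocol must orient the probe at each gate according to the product of all earlier gates, and that product is itself unknown. Both bounds in Theorem~\ref{thm:many} measure how fast such a frame can be extended along the chain.

Several questions remain. We expect the true cost per gate to be $d^2(1/\e+N)$ up to logarithms, but we have proved this only for $k=1$ and when $d^3N=O(d^2/\e)$. The extra factor of $d$ in the upper bound arises in Lemma~\ref{lem:distil}. We count only queries, and do not bound the complexity of the known operations. Our lower bounds assume that queries are assigned to gates in advance. Finally, our protocol keeps quantum states between layers, and we do not know the cost when only classical information is carried forward.

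\appendix

\section{Proof of Lemma~\ref{lem:walk} and Proposition~\ref{prop:one}}

In all appendices, known operations are purified and measurements are deferred when convenient.

\subsection{Preliminaries for the one-layer bound}

\begin{fact}[Concentration~\cite{Meckes}]\label{fact:conc}
If $F:\Ud^m\to\mathbb R$ is $\nu$-Lipschitz for the $\ell_2$-sum of Frobenius distances, then under Haar measure $\Pr(F\ge\E F+t)\le e^{-dt^2/(12\nu^2)}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
1. Choose the phase of $W_j$ so that $\|W_j-I\|\le d_\diamond(W_j,I)$, and let $\delta^2=\sum_j\|W_j-I\|^2$. Replacing $g_j$ by $g_j'$ moves $S$ by at most $2\|W_j-I\|\,\|g_j-g_j'\|$. Hence $\operatorname{Re}\bra uS\ket v$ is $2\delta$-Lipschitz for unit vectors $u,v$. Also $\E S=aI$ for a scalar $a$. Apply Fact~\ref{fact:conc} to all pairs from a $\frac14$-net of the unit sphere of size at most $9^{2d}$. This gives $\|S-aI\|\le C\delta$ with probability $0.9$. All eigenvalues of $S$ are then within $2C\delta$ of one another, so $d_\diamond(S,I)\le4C\delta$.

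2. Let $v=\sum_jf(W_j)$ and $\kappa=d^2/(d^2-1)\le4/3$. Conjugation acts irreducibly on traceless matrices, with normalized character $1-\kappa f$. By Schur's lemma,
\[ 1-\kappa\,\E f(S)=\prod_j\big(1-\kappa f(W_j)\big). \]
Since $|1-\kappa f|\le1-\frac23f$, we get $\frac34(1-e^{-2v/3})\le\E f(S)\le v$. Changing $g_j$ changes $\sqrt{f(S)}$ by at most $2\sqrt{f(W_j)}$, so McDiarmid's inequality gives $\E f(S)^2\le Cv^2$. Also $f\le1$. The Paley--Zygmund inequality now gives the claim.
\end{proof}

\begin{lemma}[Guessing one gate]\label{lem:guess}
Let $X'$ be a guess for a Haar random $X\in\Ud$, obtained from $n$ parallel queries. Then $\Pr(f(X^\dagger X')\le\delta^2)\le0.1$ for $\delta=c/(1+n/d^2)$.
\end{lemma}
\begin{proof}
The final state is a homogeneous polynomial of degree $n$ in the entries of $X$. It therefore lies in a fixed subspace of dimension at most $\binom{n+d^2-1}{n}\le(C(1+n/d^2))^{d^2-1}$. Bounding the state by the projector onto this subspace, the probability is at most this dimension times the Haar measure of $\{f\le\delta^2\}$.

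It remains to show that this measure is at most $(C\delta)^{d^2-1}$. By the Weyl integral formula, the eigenvalues have density $\prod_{a<b}|z_a-z_b|^2/d!$ on the torus. We have $\sum_{a<b}|z_a-z_b|^2=d^2f$. On our set, the AM--GM inequality thus bounds the product by $(2\delta)^{d(d-1)}$. Moreover, some $a$ has $\sum_b|z_b-z_a|^2\le2d\delta^2$. The other $d-1$ angles then lie in a Euclidean ball of radius $C\sqrt d\,\delta$, whose volume is at most $(C\delta)^{d-1}$. Multiplying these bounds and summing over $a$ completes the proof.
\end{proof}

The next lemma is the Barnum--Knill argument~\cite{BK}; see also~\cite{MLW}. Given a random $X$ and states $\psi_X$ with mean $\rho$, the \emph{pretty good measurement} has POVM $\rho^{-1/2}\psi_{X'}\rho^{-1/2}\,\mathrm dX'$, where $\mathrm dX'$ is the law of $X$.

\begin{lemma}[Pretty good measurement]\label{lem:pgm}
Let $F_s(V,W)=(1-f(V^\dagger W))^s$ for a positive integer $s$, and let $H$ be a $\Ud$-valued function of $X$. If $X'$ is the outcome of the pretty good measurement on $\psi_X$, and $\widehat H$ is the outcome of any other measurement on $\psi_X$, then
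\[ \E F_s(H(X),H(X'))\ge\big(\E F_s(H(X),\widehat H)\big)^2 . \]
\end{lemma}
\begin{proof}
We have $F_s(V,W)=\sum_a\phi_a(V)\phi_a(W)$, where the real unit vector $\phi(V)$ is the $s$th tensor power of the Choi projector of $V$. Let $R_a=\E[\phi_a(H(X))\psi_X]$, and let $A_a$ be the integral of $\phi_a(\widehat H)$ against the POVM of $\widehat H$. Naimark dilation gives $\sum_aA_a^2\le I$. By Cauchy--Schwarz,
\[ \Big(\sum_a\tr A_aR_a\Big)^2\le\sum_a\tr(\rho^{1/2}A_a)^2\cdot\sum_a\tr(\rho^{-1/2}R_a)^2 . \]
The first factor is at most $\sum_a\tr\rho A_a^2\le1$. The second equals $\E F_s(H(X),H(X'))$.
\end{proof}

\subsection{Proof of the one-layer bound}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\eta=c_0/10$. By Fact~\ref{fact:single}(3), at a constant factor in cost we may assume that the protocol has error $3\e$ and failure probability $\eta$. Let $n$ be its average number of queries per gate.

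\underline{Step 1:} We replace the protocol's measurement by one that guesses every gate. Put $U_j=g_jX_j$, with all $g_j$ and $X_j$ independent and Haar random. The state after the queries is $\bigotimes_jg_j^{\otimes n_{j,1}}\ket{\psi_X}$, where $\ket{\psi_X}$ is the state for the gates $X=(X_1,\ldots,X_m)$. For each fixed $g$, the protocol is thus a measurement on $\psi_X$ that estimates $H_g(X)=g_mX_m\cdots g_1X_1$.

Let $X'$ be the outcome of the pretty good measurement on $\psi_X$. The pair $(X,X')$ is independent of $g$. Take $s=\lfloor\eta/(3\e^2)\rfloor$, which is positive for $\e\le\e_0$. With probability $1-\eta$, the protocol's estimate has infidelity at most $3\e^2$, so its mean score $F_s$ is at least $1-2\eta$. Let $S=H_g(X)^\dagger H_g(X')$. Lemma~\ref{lem:pgm} gives $\E(1-f(S))^s\ge1-4\eta$, and hence
\begin{equation}\label{eq:small}
\Pr\big(f(S)\ge1/s\big)\le7\eta=0.7c_0 .
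\end{equation}

\underline{Step 2:} We show that the errors $W_j=X_j^\dagger X_j'$ accumulate. At least $m/2$ gates receive at most $2n$ queries. For each of them, condition on the other $X_l$ and apply Lemma~\ref{lem:guess}. This gives $f(W_j)>\delta^2$ with probability $0.9$, where $\delta=c/(1+2n/d^2)$. By Markov's inequality, $\sum_jf(W_j)\ge m\delta^2/4$ with probability $0.8$.

Now condition on $(X,X')$. By \eqref{eq:telescope}, $S$ is the product of the $P_{j-1}^\dagger W_jP_{j-1}$, and $P_1,\ldots,P_{m-1}$ are independent and Haar random. Conjugating $S$ by one more Haar unitary does not change $f(S)$, so Lemma~\ref{lem:walk}(2) applies. With probability at least $0.8c_0$, we have $f(S)\ge c_0\min\{1,m\delta^2/4\}$.

Comparing with \eqref{eq:small} gives $c_0\min\{1,m\delta^2/4\}<1/s\le C\e^2$. For small $\e_0$, this forces $\delta\le C\e/\sqrt m$, and so $n\ge c\,d^2\sqrt m/\e$.
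\end{proof}

\section{Proof of Proposition~\ref{prop:many}}

\subsection{Preliminaries for the $k$-layer bound}

In this appendix, the gates are independent Haar random elements of $\mathrm{SU}(2)$, acting on $\mathbb C^d$ as $U\oplus I_{d-2}$. Each is queried $n\ge1$ times per layer. Define $R(U)\in\mathrm{SO}(3)$ by $U\sigma_bU^\dagger=\sum_aR(U)_{ab}\sigma_a$, where the $\sigma_a$ are the Pauli matrices.

\begin{definition}[Bias]
For a bounded real function $\varphi$ of some gates, let
\[ \|\varphi\|_t=\sup\big|\E\,\varphi(U)\bra{\psi_U}O\ket{\psi_U}\big| . \]
The supremum is over the final states $\psi_U$ of $t$-layer protocols on those gates and over Hermitian $O$ with $\|O\|\le1$. Let $B_t(\ell)=\max_{a,b}\|R(U_\ell\cdots U_1)_{ab}\|_t$.
\end{definition}

A \emph{$t$-step comb} is the Choi operator of a sequence of $t$ channels linked by a memory. Let $\Theta_U$ be the comb of the $t$ query layers.

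\begin{fact}[Semidefinite duality for combs~\cite{Chiribella,Jencova}]\label{fact:comb}
$\|\varphi\|_t$ is the least $\mu$ such that $-\mu\Theta\le\E[\varphi(U)\Theta_U]\le\mu\Theta$ for some $t$-step comb $\Theta$.
\end{fact}

The following is a signed version of the product rule in~\cite{Chiribella}.

\begin{lemma}[Bias decays exponentially]\label{lem:xor}
$B_t(\ell')\le(3B_t(\ell))^{\lfloor\ell'/\ell\rfloor}$ for all $\ell,\ell'\ge1$.
\end{lemma}
\begin{proof}
If $-Y\le X\le Y$ and $-Y'\le X'\le Y'$, then
\[ 2(Y\otimes Y'\pm X\otimes X')=(Y+X)\otimes(Y'\pm X')+(Y-X)\otimes(Y'\mp X')\ge0 . \]
Two $t$-step combs run side by side form a $t$-step comb. So Fact~\ref{fact:comb} gives $\|\varphi\varphi'\|_t\le\|\varphi\|_t\|\varphi'\|_t$ for functions of disjoint sets of gates. For $t=0$ this is just independence.

Cut the chain into $q=\lfloor\ell'/\ell\rfloor$ runs of length $\ell$ and a remainder. An entry of the product is a sum of $3^q$ terms, each with one entry from every run and one from the remainder. The last factor is bounded by $1$, so each term has bias at most $B_t(\ell)^q$.
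\end{proof}

\subsection{Proof of the $k$-layer bound}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Let $m_s=(210n)^{2s}$. We prove by induction that $B_s(m_s)\le1/6$ for all $s$. The base case is $B_0(1)=0$.

\underline{Step 1:} Assume that $B_s(m_s)\le1/6$ for all $s<t$. We bound the effect of a twist on a $t$-layer protocol for $M$ gates. Fix an axis $e\in\{1,2,3\}$ and put
\[ U_j(\theta)=U_j\exp\big(i\theta P_{j-1}\sigma_eP_{j-1}^\dagger/M\big). \]
The partial products become $P_je^{ij\theta\sigma_e/M}$, so the full product becomes $P_Me^{i\theta\sigma_e}$. Since $P_1,\ldots,P_M$ are independent and Haar random, $U\mapsto U(\theta)$ is a measure-preserving flow. We claim that
\begin{equation}\label{eq:twist}
\E\,\|\psi_{U(\theta)}-\psi_U\|\le\tfrac{22}{210}\,|\theta|\,(210n)^t/\sqrt M .
\end{equation}

Let $\psi^s_U$ be the state just before layer $s+1$. Let $\Sigma_{j,a}$ be the sum of $\sigma_a\oplus0$ over the $n$ qudits sent to gate $j$ in that layer. By the product rule, the derivative of $\psi_{U(\theta)}$ at $\theta=0$ has norm at most $\sum_{s<t}\|v_s\|/M$, where
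\[ v_s=\sum_{j,a}R(P_{j-1})_{ae}\,\Sigma_{j,a}\,\psi_U^s . \]
Expand $\E\|v_s\|^2$ as a sum over pairs of gates $j,l$. A pair with $j=l$ contributes at most $n^2$. A pair with $j<l$ contributes
\[ \sum_{a,b,b'}\E\Big[R(P_{j-1})_{ae}R(P_{j-1})_{b'e}\;R(U_{l-1}\cdots U_j)_{bb'}\bra{\psi^s_U}\Sigma_{j,a}\Sigma_{l,b}\ket{\psi^s_U}\Big]. \]
Condition on all gates other than $U_j,\ldots,U_{l-1}$. The first two factors are then constants of modulus at most $1$, and $\psi^s_U$ is the output of an $s$-layer protocol for the remaining gates. The operator $\Sigma_{j,a}\Sigma_{l,b}$ is Hermitian with norm at most $n^2$. By Lemma~\ref{lem:xor}, the pair contributes at most $27n^2\,2^{-\lfloor(l-j)/m_s\rfloor}$ in modulus.

Summing over pairs gives $\E\|v_s\|^2\le108n^2Mm_s$. The mean norm of the derivative is therefore at most $11nM^{-1/2}\sum_{s<t}\sqrt{m_s}\le22n(210n)^{t-1}M^{-1/2}$. The flow preserves the measure, so the same bound holds at every $\theta$. Integrating proves \eqref{eq:twist}.

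\underline{Step 2:} We close the induction. Take $M=m_t$, $\theta=\pi/2$ and $e\ne b$. The twist then flips the sign of $R(P_M)_{ab}$, so
\[ 2\big|\E R(P_M)_{ab}\langle O\rangle_U\big|=\big|\E R(P_M)_{ab}\big(\langle O\rangle_U-\langle O\rangle_{U(\theta)}\big)\big|\le2\,\E\|\psi_{U(\theta)}-\psi_U\| . \]
By \eqref{eq:twist}, $B_t(m_t)\le11\pi/210\le1/6$. Thus \eqref{eq:twist} holds for every $t$.

\underline{Step 3:} Consider a $k$-layer protocol with error $\e$ and $Q$ queries. Every gate must be queried, so $n=\lfloor2Q/m\rfloor\ge1$. There are $M\ge m/2$ gates that receive at most $n$ queries in total. Set the other gates to the identity, and add dummy queries so that these $M$ gates receive exactly $n$ per layer.

Take $\theta=2\e$. The products for $U$ and $U(\theta)$ are at diamond distance $2\sin\theta>2\e$. The two output distributions are therefore at total variation distance at least $1/3$, and so $\|\psi_{U(\theta)}-\psi_U\|\ge1/3$ for every $U$. Now \eqref{eq:twist} gives $(210n)^k\ge\frac{210}{132}\sqrt{m/2}/\e\ge\sqrt m/\e$. The result follows from $Q\ge mn/2$.
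\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}

\subsection{Preliminaries for the protocol}

Call a $D\times2D$ matrix $z$ \emph{$T$-bounded} if $\|\operatorname{Re}z\|\le T/\sqrt D$ and $\|\operatorname{Im}z\|\le\sqrt D$, where real and imaginary parts are taken entrywise.

\begin{lemma}[Phase query to a gate]\label{lem:gate}
Let $T\ge2D$. A phase query of range $T$ to a gate can be implemented exactly with one program of strength $\sqrt D$ and one optical query. For each $J$, the input to the optical query is a $T$-bounded coherent state.
\end{lemma}
\begin{proof}
Let $K=J/T$, $K_\perp=(I-KK^\T)^{1/2}$ and $a=T/(2\sqrt D)$. The rows of $[-iK,K_\perp]$ are orthonormal. Controlled on $J$, we can therefore transpose the modes of the program and use beam splitters to prepare $\ket{\sqrt D\,x^\T[-iK,K_\perp]}$.

Displace this state by $[aI,0]$. This contributes the phase $e^{ia\sqrt D\ip Kx}$ and leaves a $T$-bounded coherent state. The optical query turns it into $\ket{[ax-i\sqrt DK,\sqrt DK_\perp]}$. Displacing by $\sqrt D[iK,-K_\perp]$ contributes the same phase again and leaves $\ket{[ax,0]}$. The total phase is $e^{i\ip Jx}$.
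\end{proof}

\begin{lemma}[Phase query to a product]\label{lem:double}
Let $x_1,x_2$ be unknown orthogonal matrices, and let $\sigma=1/(2\beta)$. Given $\ket{\beta x_1}\ket{\beta x_2}$, a phase query of range $T$ to $x_2x_1$ can be implemented exactly with two simultaneous phase queries, one to each factor. For each $J$, their arguments are distributed as $x_2^\T J+\sigma TG$ and $Jx_1^\T+\sigma TG$.
\end{lemma}
\begin{proof}
Let $M_1,M_2$ be the position variables of the programs. Add registers $G_1,G_2$, each with wavefunction $\sqrt{\gamma_1}$. Coherently compute
\[ J_1=M_2^\T J+\sigma G_1(T^2I-J^\T J)^{1/2},\qquad J_2=JM_1^\T+\sigma(T^2I-JJ^\T)^{1/2}G_2 . \]
Make the phase query to $x_a$ at $J_a$ for $a=1,2$, and uncompute $J_1,J_2$. Call the resulting state of the four registers $\Phi_J(x)$.

Suppose that $M_a$ has density $\gamma_\sigma(M_a-w_a)$ for some matrices $w_1,w_2$. Then $J_1$ and $J_2$ are independent Gaussians with means $w_2^\T J$ and $Jw_1^\T$. The rows of $J_1$ are independent, with covariance $\sigma^2J^\T J+\sigma^2(T^2I-J^\T J)=\sigma^2T^2I$. The same holds for the columns of $J_2$. Taking $w_a=x_a$ proves the claim about the arguments.

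Now compare two inputs $x$ and $y$. Put $\Delta_a=x_a-y_a$ and $w_a=(x_a+y_a)/2$. We have
\[ \sqrt{\gamma_\sigma(M_a-x_a)\,\gamma_\sigma(M_a-y_a)}=e^{-\beta^2\|\Delta_a\|_F^2/2}\,\gamma_\sigma(M_a-w_a). \]
Hence, with $\beta'^2=\beta^2+\sigma^2T^2$,
\begin{align*}
\braket{\Phi_J(y)|\Phi_J(x)}&=e^{-\beta^2(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2)/2}\;\E\,e^{i\ip{J_1}{\Delta_1}+i\ip{J_2}{\Delta_2}}\\
&=e^{-\beta'^2(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2)/2}\;e^{i\ip J{w_2\Delta_1+\Delta_2w_1}} .
\end{align*}
The midpoint rule is exact for a bilinear map: $w_2\Delta_1+\Delta_2w_1=x_2x_1-y_2y_1$. So the states $\Phi_J(x)$ have the same inner products as the states $e^{i\ip J{x_2x_1}}\ket{\beta'x_1}\ket{\beta'x_2}$. There is thus an isometry $V_J$, independent of $x$, that maps the first family to the second. Applying Gram--Schmidt to a countable dense set of inputs shows that it can be chosen measurably in $J$. We finish by applying $V_J$ controlled on $J$.
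\end{proof}

\begin{lemma}[Products of noisy matrices]\label{lem:noise}
Let $\Lambda\ge\log D$ be a positive integer, let $x_1,\ldots,x_b$ be orthogonal with product $x=x_b\cdots x_1$, and let $p=(x_b+\xi_b/\alpha)\cdots(x_1+\xi_1/\alpha)$ with independent standard complex Gaussian matrices $\xi_j$. There is a universal $C_0$ such that
\[ \big(\E\|p-x\|^{2\Lambda}\big)^{1/(2\Lambda)}\le C_0\Lambda\sqrt{bD}/\alpha \]
whenever the right side is at most $1$.
\end{lemma}
\begin{proof}
We follow~\cite{HNTW}. Let $q=2\Lambda$, and let $[X]=(\E\|X\|_q^q)^{1/q}$, where $\|\cdot\|_q$ is the Schatten norm. If $\E[Y\mid X]=0$, then $[X+Y]^2\le[X]^2+(q-1)[Y]^2$~\cite{HNTW}. Put $u=q(\E\|\xi_1\|^q)^{2/q}/\alpha^2\le C\Lambda^2D/\alpha^2$. Let $p_j$ be the product of the first $j$ noisy factors, and let $E_j=p_j-x_j\cdots x_1$. Then
\[ [p_j]^2\le(1+u)[p_{j-1}]^2,\qquad[E_j]^2\le[E_{j-1}]^2+u[p_{j-1}]^2 . \]
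So $[E_b]^2\le((1+u)^b-1)D^{2/q}\le2e\,bu$ when $bu\le1$.
\end{proof}

Like probabilistic retrieval of stored gates~\cite{SBZ}, the next operation is allowed to fail as long as it reports its failure.

\begin{lemma}[Program for a product]\label{lem:distil}
In the setting of Lemma~\ref{lem:noise}, let $\alpha_0=4C_0\Lambda\sqrt{bD}$, with $\Lambda$ larger than a universal constant. There is a query-free operation on $\bigotimes_j\ket{\alpha_0x_j}$ that reports success with probability at least $e^{-4}$. On success, its output is within trace distance $C2^{-\Lambda/2}$ of $\ket{x/\sqrt D}$.
\end{lemma}
\begin{proof}
Define the vector-valued polynomial
\[ \phi(w)=e^{-1/2}\sum_{l=0}^\Lambda\frac1{l!}\Big(\sum_{a,a'}w_{aa'}c^\dagger_{aa'}/\sqrt D\Big)^l\ket0 . \]
Then $\|\phi(w)\|^2\le e^{-1}\sum_{l\le\Lambda}\|w\|^{2l}/l!$, and $\phi(x)$ is within $2^{-\Lambda/2}$ of $\ket{x/\sqrt D}$. For $\zeta=(\zeta_1,\ldots,\zeta_b)$, let $p(\zeta)=\zeta_b\cdots\zeta_1/\alpha_0^b$, and set
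\[ Z=\int_{\|p(\zeta)\|\le2}\ket\zeta\!\bra\zeta\otimes\phi(p(\zeta))\,\mathrm d\zeta . \]
The map $\psi\mapsto\braket{\zeta|\psi}$ is an isometry into $L^2(\mathrm d\zeta)$. Therefore $\|Z\|\le\sup_{\|w\|\le2}\|\phi(w)\|\le e^{3/2}$, and $e^{-3/2}Z$ is a valid Kraus operator for success.

Let $\ket z$ be the input. The unrestricted integral equals the polynomial $\phi\circ p$ evaluated at the annihilation operators, so it maps $\ket z$ to $\ket z\otimes\phi(x)$. By the same isometry, the omitted part has squared norm at most $\E[\|\phi(p)\|^2\,\mathbf 1_{\|p\|>2}]$, with $p$ distributed as in Lemma~\ref{lem:noise}. When $\|p\|>2$, we have $\|\phi(p)\|^2\le\|p\|^{2\Lambda}\le(2\|p-x\|)^{2\Lambda}$. By Lemma~\ref{lem:noise}, the expectation is at most $4^{-\Lambda}$. So $Z\ket z$ is within $2\cdot2^{-\Lambda/2}$ of $\ket z\ket{x/\sqrt D}$.
\end{proof}

The last lemma combines the truncation of representations used in gate superreplication~\cite{CYH} with the counter construction of Tang and Wright~\cite{TW}.

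\begin{lemma}[Simulating optical queries]\label{lem:simulate}
Let $T\ge2D$ and $0<\eta\le1/2$. Consider a $k$-layer protocol that makes one optical query per gate per layer. Suppose that each input is a $T$-bounded coherent state, controlled on other registers. The protocol can be simulated in $k$ layers, using $O(dT\log(T/\eta))$ ordinary queries and incurring error $2\sqrt\eta$ for each optical query. The simulation replaces each $U_j$ by $e^{i\theta_j}U_j$, with a uniformly random phase that is the same in all layers.
\end{lemma}
\begin{proof}
$\Gamma$ is a representation of $\Ud$. Its irreducible components have integer highest weights $\lambda_1\ge\cdots\ge\lambda_d$. Put $w(\lambda)=\max\{\lambda_1,-\lambda_d\}$. We first show that a $T$-bounded $\ket z$ has weight at most $\eta$ on the components with $w>h$, where $h=\lceil CT\log(T/\eta)\rceil$.

For a unit vector $v$, write $\Gamma(e^{i\theta vv^\dagger})=e^{i\theta H_v}$. The real form of $e^{i\theta vv^\dagger}$ is $e^{\theta A}$, where $A$ is real antisymmetric of rank $2$ and norm $1$. With $B=-iA$ and $s=D/T\le1$,
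\[ \bra ze^{\pm sH_v}\ket z=\exp\tr\big[z^\dagger(e^{\pm sB}-I)z\big]\le\exp\big(s|\tr z^\dagger Bz|+s^2\tr z^\dagger B^2z\big)\le e^{9D}. \]
Here we used $|\tr z^\dagger Bz|=2|\tr(\operatorname{Re}z)^\T A\operatorname{Im}z|\le4T$ and $\tr z^\dagger B^2z\le2\|z\|^2\le5T^2/D$.

By Schur's lemma, the average of $e^{sH_v}+e^{-sH_v}$ over $v$ acts on the component $\lambda$ as its normalized trace. The eigenvalue $\lambda_1$ of $H_v$ has multiplicity at least the dimension of the $\mathrm U(d-1)$ representation $(\lambda_2,\ldots,\lambda_d)$. By Weyl's dimension formula, this is at least a fraction
\[ \prod_{l=2}^d\frac{l-1}{\lambda_1-\lambda_l+l-1}\ge(1+2w)^{-d} \]
of the dimension. The same holds for the eigenvalue $\lambda_d$. The normalized trace is therefore at least $e^{sw}(1+2w)^{-d}$. By Markov's inequality, the weight on $w>h$ is at most $2e^{9D}\sup_{w>h}(1+2w)^de^{-Dw/T}\le\eta$.

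We may thus replace the components with $w>h$ by trivial representations, with error $2\sqrt\eta$ per query. For each remaining $\lambda$, the tuple $\lambda+(h,\ldots,h)$ is a Young diagram with $q=dh+\sum_l\lambda_l\le2dh$ boxes. It labels the same representation multiplied by the global phase $(\det U)^h$. Controlled on $\lambda$, embed the component into $q$ qudits by Schur--Weyl duality, and add $2dh-q$ qudits in the state $\ket0$. Apply $U^{\otimes2dh}$ and undo the embedding. Push the added qudits, now in the state $U\ket0$, onto a stack that is kept for this gate across all layers and records its own height.

At the end, the stack of gate $j$ depends on the branch only through the total of $\sum_l\lambda_l$ over its $k$ queries, and different totals give orthogonal states. This total is the power of $e^{i\theta_j}$ that the branch acquires when $U_j$ is replaced by $e^{i\theta_j}U_j$. Discarding the stacks is therefore the same as averaging over the phases $\theta_j$.
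\end{proof}

\subsection{Analysis of the protocol}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The phases introduced by Lemma~\ref{lem:simulate} do not change the channel of $P$, so we may fix them and absorb them into the gates. We analyze each approximation with all earlier ones removed, and then add up the errors. Note that $k,L\le\Lambda$ and $N^2\le2^r\le2N^2$.

\underline{Step 1:} We check that the strong programs suffice for part 2 of Definition~\ref{def:protocol}. A program of strength $\beta$ is obtained by merging $D\beta^2=4\Lambda^3D^2$ successful outputs of Lemma~\ref{lem:distil}. By a Chernoff bound, $C\Lambda^3D^2$ independent attempts provide that many, except with probability $2^{-\Lambda}$.

Each attempt combines at most $2^r$ blocks of level $\ell_t$ and uses squared strength at most $C\Lambda^2N^2D$ from each. A block of level $\ell_t$ lies in at most $L$ target blocks, and each target needs $k$ programs. The squared strength required is thus at most $C\Lambda^7D^3N^2$, including the $kD$ set aside in part 1. This is at most $\alpha^2$ for large $C_2$. In each layer, a block supplies at most one program of strength $\beta$ and a gate supplies at most one of strength $\sqrt D$, so the stored programs suffice.

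\underline{Step 2:} We check the ranges in part 3. Let $T=11\alpha\sqrt{D\Lambda}$, and give blocks of level $\ell$ the range $T_\ell=T(1+1/L)^{-\ell}\ge T/e$. Each implementation treats an out-of-range argument as $0$. The standard Gaussian norm bound gives $\|G\|\le4\sqrt{D\Lambda}$ except with probability $2^{-\Lambda}$. On this event, the top-level argument $\alpha G$ has norm at most $T/e$. Likewise, by Lemma~\ref{lem:double}, a block of level $\ell$ passes each of its halves an argument of norm at most
\[ T_\ell\big(1+\|G\|/(2\beta)\big)\le T_\ell(1+1/\Lambda)\le T_{\ell-1}. \]

Replace the ideal phase queries by their implementations from the top down. Each replacement changes the state by at most $2\cdot2^{-\Lambda/2}$. The two queries in Lemma~\ref{lem:double} are simultaneous, so the whole recursion makes one optical query per gate, all in the same layer. These queries have $T$-bounded inputs by Lemma~\ref{lem:gate}, and so do those of layer $1$.

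\underline{Step 3:} We bound the error of the output. There are
\[ b=m/2^{\ell_k}\le\max\{1,\,m/N^{2k-2}\}=\max\{1,\,\e^2N^2\} \]
blocks of level $\ell_k$. Let $p$ be the matrix computed in part 4, and let $x$ be the real form of $P$. For large $C_2$, Lemma~\ref{lem:noise} gives $\E\|p-x\|\le C_0\Lambda\sqrt{bD}/\alpha\le\e/40$. So $\|p-x\|\le\e/4$ with probability $0.9$. In that case $\|\widehat P-P\|\le\e/2$, and hence $d_\diamond(\widehat P,P)\le\e$.

\underline{Step 4:} Apply Lemma~\ref{lem:simulate} with $\eta=2^{-\Lambda}$. Altogether we have made $O(m\Lambda^4D^2)$ approximations, each with error $O(2^{-\Lambda/2})$. For large $C_1$ their sum is below $0.1$, so the protocol succeeds with probability at least $0.8$. Finally, $T=O(\Lambda^4(d/\e+d^2N))$, so each gate is queried
\[ O(k\,dT\Lambda)=O\big(\Lambda^6(d^2/\e+d^3N)\big) \]
times.
\end{proof}

\end{document}
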